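# A Short Proof of the Tip-off Theorem

Claude

*Autonomous unpublished manuscript*

The main theorem of Martin and Osherson's essay on inductive logic [10, Theorem (42)] identifies the solvable problems with the countable problems that have "tip-offs." It applies to countable structures for a countable language, and to any nonempty set of observable formulas closed under substitution of variables. This note gives a simpler proof in the same generality.

The harder half of the theorem turns a successful scientist into a tip-off. We write the tip-off down explicitly. Each of its members affirms some finite data, and denies every continuation of those data on which the scientist fails to give the desired answer. Three short checks then finish the argument. They use nothing beyond the elementary semantics of first-order logic.

Sections 1 and 2 fix notation and recall the paradigm. Section 3 defines the tip-off and states the theorem. Section 4 compares the argument with earlier ones and draws a corollary; the proof of the theorem does not depend on it. The proofs are collected in Section 5.

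## 1. Logical setting

(1) CONVENTION: $\mathcal{L}$ is a countable first-order language with identity and with variables $v_0, v_1, \ldots$ Every structure $\mathcal{S}$ has a nonempty, finite or countably infinite domain $|\mathcal{S}|$. We fix a nonempty set **Obs** of formulas that is closed under substituting variables for free variables.¹

Data are drawn from **Obs** together with a pause symbol $\sharp$. We write $N$ for $\{0,1,2,\ldots\}$. Lists may contain repetitions, and every sequence counts as an extension of itself.

(2) NOTATION:

- (a) A *record* is a finite sequence over $\mathbf{Obs} \cup \{\sharp\}$. The set of formulas in a finite or infinite sequence $\sigma$ is $content(\sigma)$. The *width* $w(\sigma)$ of a record is the least $n$ such that its free variables lie among $v_0, \ldots, v_{n-1}$.
- (b) A finite or infinite list $\bar a = (a_0, a_1, \ldots)$ of elements of a structure is identified with the assignment $v_i \mapsto a_i$. A record $\sigma$ *holds of* $\bar a$ if $\bar a$ has length at least $w(\sigma)$ and satisfies $content(\sigma)$.
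- (c) Let $\bar x = (x_0, \ldots, x_{n-1})$ be a list of variables with $n \geq w(\sigma)$. Then $\sigma(\bar x)$ is the finite subset of **Obs** obtained from $content(\sigma)$ by simultaneously substituting $x_i$ for $v_i$.

Write $h(\bar x)$ for the list of values that an assignment $h$ gives to $\bar x$. The meaning of substitution is then:

(3) $\quad \mathcal{S} \models \sigma(\bar x)[h]$ iff $\sigma$ holds of $h(\bar x)$.

> ¹ As usual, bound variables are renamed to avoid capture. In [10, (3)] closure is stated for one variable at a time. This comes to the same thing, since a simultaneous substitution can be carried out in single steps through fresh variables.

## 2. The paradigm

The concepts of this section are those of [10, §2].

(4) DEFINITION:

- (a) *Propositions* are nonempty classes of structures, and *problems* are nonempty collections of pairwise disjoint propositions. A problem is *countable* if it contains countably many propositions.
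- (b) An assignment $h$ to $\mathcal{S}$ is *full* if it maps the variables onto $|\mathcal{S}|$.
- (c) For full $h$, an *environment for $\mathcal{S}$ and $h$* is an infinite sequence $e$ over $\mathbf{Obs} \cup \{\sharp\}$ whose content is $\{\alpha \in \mathbf{Obs} \mid \mathcal{S} \models \alpha[h]\}$. We also call $e$ an environment *for $\mathcal{S}$*. Its first $k$ entries form the record $e[k]$.

Because pauses are allowed, there is an environment for every structure and full assignment.

(5) DEFINITION: A *scientist* is a partial function $\Psi$ from records to classes of structures.² It *solves* the problem $\mathbf{P}$ if, whenever $\mathcal{S} \in P \in \mathbf{P}$ and $e$ is an environment for $\mathcal{S}$, we have $\emptyset \neq \Psi(e[k]) \subseteq P$ for all sufficiently large $k$. A problem that some scientist solves is *solvable*.

> ² In [10] scientists receive only consistent records. No other records occur in environments, so the difference does not affect solvability.

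## 3. Characterization

### 3.1. Tip-offs

The next two definitions restate (30) and (32) of [10].³

(6) DEFINITION: A formula $\varphi$ is *refutable* if, whenever it is false in a structure $\mathcal{S}$ under a full assignment $h$, some finite $D \subseteq \mathbf{Obs}$ satisfies both $\mathcal{S} \models D[h]$ and $D \models \neg\varphi$.

(7) DEFINITION: Let $P$ belong to the problem $\mathbf{P}$. A countable collection $\boldsymbol{t}$ of sets of formulas is a *tip-off for $P$ in $\mathbf{P}$* if it meets three conditions.

- (a) Each $\pi \in \boldsymbol{t}$ has finitely many free variables in all, and is the union of a finite set $Y \subseteq \mathbf{Obs}$ and a set $Z$ of refutable formulas.
- (b) Under each full assignment to a structure in $P$, some member of $\boldsymbol{t}$ is true.
- (c) Under a full assignment to a structure in any other proposition of $\mathbf{P}$, no member of $\boldsymbol{t}$ is true.

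The problem *has tip-offs* if there is one for each of its propositions.

(8) EXAMPLE: Let the only nonlogical symbol be a binary predicate $R$, and let **Obs** consist of the *basic* formulas, that is, the atomic formulas and their negations. Put $P = \{\langle N, \leq\rangle\}$ and $P' = \{\langle N, \geq\rangle\}$. In the problem $\{P, P'\}$, the singletons $\{\forall y\, R v_i y\}$, $i \in N$, form a tip-off for $P$. The singletons $\{\forall y\, R y v_i\}$ form one for $P'$. (Compare [10, Example (36)].)

> ³ Martin and Osherson trace the idea of a tip-off to Angluin [1].

### 3.2. The tip-off of a scientist

Here is the whole construction.⁴ An empty conjunction is read as a valid sentence.

(9) DEFINITION: Fix a scientist $\Psi$ and a proposition $P$.

- (a) A record $\tau$ is a *miss* unless $\Psi(\tau)$ is defined and $\emptyset \neq \Psi(\tau) \subseteq P$.
- (b) The *denial* of a record $\tau$ at a finite list $\bar x$ of variables is
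$$\delta(\tau, \bar x) \;=\; \neg \exists \bar y \bigwedge \tau(\bar x \bar y),$$
where $\bar y$ lists the first $w(\tau)$ variables that do not occur in $\bar x$.
- (c) The collection $\boldsymbol{t}(\Psi, P)$ consists of the sets
$$\pi(\sigma, \bar x) \;=\; \sigma(\bar x) \,\cup\, \{\delta(\tau, \bar x) \mid \tau \text{ is a miss extending } \sigma\},$$
one for each record $\sigma$ and each finite list $\bar x$ of variables of length at least $w(\sigma)$.

Only the first $w(\tau)$ entries of a list bear on whether $\tau$ holds of it. So (3) gives, for every structure $\mathcal{S}$ and assignment $h$:

(10) $\quad \mathcal{S} \models \delta(\tau, \bar x)[h]$ iff $\tau$ holds of no finite extension of $h(\bar x)$.

> ⁴ Two familiar ideas are combined here. Genin and Kelly [6, proof of Theorem 1.2] subtract from an information state all the stronger states at which a method retracts its answer. Their setting has no variables, and their criterion of success builds in the stability that must be proved here. Keeping finitely many names free and quantifying the rest is the standard device for defining forcing inside a structure; compare Vaught [11].

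### 3.3. The theorem

The following statements assume only Convention (1). Sufficiency comes first.

(11) PROPOSITION: Every countable problem with tip-offs is solved by some scientist.

See Section 5.1 for the argument. Necessity takes an explicit form, proved in Section 5.2.

(12) PROPOSITION: If $\Psi$ solves $\mathbf{P}$, then $\mathbf{P}$ is countable, and for each $P \in \mathbf{P}$ the collection $\boldsymbol{t}(\Psi, P)$ is a tip-off for $P$ in $\mathbf{P}$.

Together the two propositions give Theorem (42) of [10].

(13) THEOREM (Martin and Osherson): The solvable problems are exactly the countable problems that have tip-offs.

## 4. Three remarks

### 4.1. What has been saved

The proof of necessity in [10, §§8.1, 8.2, 8.5], which generalizes the treatment of basic data in [9], has four stages.

1. Locking pairs are defined and shown to exist.
2. For each $\sigma$, one forms the class $X_\sigma$ of all structures in $P$, with finite assignments, on which $\sigma$ locks the scientist. The set $\Pi_\sigma$ consists of $content(\sigma)$ and the refutable formulas in the variables of $\sigma$ that are true throughout this class.
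3. These sets are closed under renaming of variables. Refutability and satisfying assignments must be carried across the renamings.
4. Data from a rival structure satisfying $\Pi_\sigma$ are transferred back into some member of $X_\sigma$, in order to determine the scientist's response to them. This is Claim (98), which draws on the description of refutable formulas in Lemma (92).

Definition (9) removes stages 2 and 3 and the transfer claim of stage 4. The set $\pi(\sigma, \bar x)$ says outright that no miss lies ahead, so two structures never have to be compared. Of Lemma (92), all that remains is the remark that witnesses have names.

Two parts of the argument are inherited. The recursion in Section 5.2 is a compact form of the diagonal argument of Blum and Blum [5], which Martin and Osherson adapted for stage 1. The scientist in Section 5.1 is a lightly simplified version of theirs, and descends from Gold's method of enumeration [7].

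### 4.2. The role of the list of variables

In Definition (9), the list $\bar x$ may be longer than $\sigma$ requires. This feature also repairs a small slip in the original construction.

(14) EXAMPLE: In Example (8), let $\Psi$ find the first of the formulas
$$\forall y\, R v_0 y,\quad \forall y\, R y v_0,\quad \forall y\, R v_1 y,\quad \forall y\, R y v_1,\ \ldots$$
that is consistent with its data, and conjecture the corresponding proposition. By Section 5.1, $\Psi$ solves the problem. The record $\langle \neg R v_0 v_1 \rangle$ is a miss for $P$, and every miss contradicts $\forall y\, R v_0 y$. Hence $\pi(\emptyset, (v_0))$ is equivalent to $\forall y\, R v_0 y$.

In the terminology of [10], the empty record and the assignment $v_0 \mapsto 0$ form a locking pair for $\langle N, \leq \rangle$. But the set $\Pi_\emptyset$ of [10, §8.5] is allowed no free variables, so it consists of the refutable sentences true in $\langle N, \leq\rangle$. The same finite sets of basic formulas are satisfiable in the two orders. So $\langle N, \geq \rangle$ also satisfies $\Pi_\emptyset$, contrary to (7)c.

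The original proof can be mended by indexing its classes by the domain of the finite assignment as well as by $\sigma$.

### 4.3. Later characterizations

The topological characterization of solvability by locally closed sets [2, 6] can be applied to pairs $(\mathcal{S}, h)$. It does not by itself supply the bound on free variables in (7)a.

Closer to Theorem (13) are the characterizations of learning isomorphism types by infinitary $\Sigma_2$ sentences. These are due to Bazhenov, Fokina and San Mauro for basic data [4, Theorem 3.1], and to Bazhenov, Fokina, Rossegger, Soskova and Vatev for atomic data with inequalities [3, Theorem 3]. Both proofs convert the learner into an embedding into an auxiliary class of structures, and then invoke a pullback theorem of the kind proved in [8]. For infinite structures, Definition (9) supplies the sentences without either step.

(15) COROLLARY:

- (a) If $\Psi$ solves $\mathbf{P}$, then each $P \in \mathbf{P}$ is defined within $\bigcup \mathbf{P}$ by the infinitary sentence
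$$\bigvee_{\sigma}\ \bigvee_{n \geq w(\sigma)} \exists v_0 \ldots \exists v_{n-1} \bigwedge \pi(\sigma, (v_0, \ldots, v_{n-1})),$$
where $\pi$ is formed from $\Psi$ and $P$.
- (b) Suppose that all structures in $\bigcup\mathbf{P}$ are infinite, and that **Obs** is quantifier-free and contains $v_0 = v_1$ and $v_0 \neq v_1$. Suppose also that some scientist meets the requirement of (5) on all pause-free environments for bijective assignments. Then $\mathbf{P}$ is solvable, so its propositions have definitions as in (a).

The environments in (b) are the enumerations of diagrams of copies with domain $N$, with $v_n$ standing for $n$. The corollary is proved in Section 5.3.

## 5. Proofs

### 5.1. Proof of Proposition (11)

(11) PROPOSITION: Every countable problem with tip-offs is solved by some scientist.

*Proof:* Choose a tip-off for each proposition of the problem $\mathbf{P}$. List all their members as $Y_i \cup Z_i$, $i \in N$, split as in (7)a, and let $P_i$ be the proposition that supplied the $i$th entry. Call $i$ *alive* on a record $\sigma$ if $Y_i \subseteq content(\sigma)$ and $content(\sigma) \cup Z_i$ is satisfiable. Put $\Psi(\sigma) = P_i$ for the least $i$ alive on $\sigma$, if there is one.

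Let $e$ be an environment for $\mathcal{S}$ and $h$, where $\mathcal{S} \in P \in \mathbf{P}$. If $Y_i \cup Z_i$ is true under $h$, then $i$ is alive on $e[k]$ from the moment all of $Y_i$ has appeared. Otherwise $i$ is alive on only finitely many $e[k]$. Indeed, a false member of $Y_i$ never appears, and a false member of $Z_i$ is contradicted by finitely many observations that do appear.

By (7)b there is a least $i$ with $Y_i \cup Z_i$ true under $h$, and by (7)c we have $P_i = P$. Hence $\Psi(e[k]) = P$ for all large $k$. ■

### 5.2. Proof of Proposition (12)

(12) PROPOSITION: If $\Psi$ solves $\mathbf{P}$, then $\mathbf{P}$ is countable, and for each $P \in \mathbf{P}$ the collection $\boldsymbol{t}(\Psi, P)$ is a tip-off for $P$ in $\mathbf{P}$.

*Proof:* Each $P \in \mathbf{P}$ includes a nonempty value $\Psi(\sigma)$. The propositions are disjoint and there are countably many records, so $\mathbf{P}$ is countable. Now fix $P \in \mathbf{P}$. The collection $\boldsymbol{t}(\Psi, P)$ is countable, and we check the three conditions of (7).

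*Condition (a).* The free variables of $\pi(\sigma, \bar x)$ lie in $\bar x$, and $\sigma(\bar x)$ is a finite subset of **Obs**. Suppose that a denial $\delta(\tau, \bar x)$ is false under a full assignment $h$. By (10), $\tau$ holds of a finite extension of $h(\bar x)$. Since $h$ is onto, this extension is $h(\bar x \bar z)$ for some list $\bar z$ of variables. The finite set $\tau(\bar x \bar z) \subseteq \mathbf{Obs}$ is then true under $h$ and implies $\neg\delta(\tau, \bar x)$. So denials are refutable.

*Condition (b).* Let $h$ be a full assignment to $\mathcal{S} \in P$, and suppose that no $\pi(\sigma, \bar x)$ is true under $h$. Every finite list of elements of $\mathcal{S}$ has the form $h(\bar x)$, so (3) and (10) yield:

(16) $\quad$ Whenever a record $\sigma$ holds of a finite list $\bar a$, some miss extending $\sigma$ holds of some finite extension of $\bar a$.

Enumerate $|\mathcal{S}| \times \mathbf{Obs}$ as $(s_k, \alpha_k)$, $k \in N$. Starting with $\sigma$ and $\bar a$ empty, do the following at stage $k$.

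1. Append one or more copies of $s_k$ to $\bar a$, enough to give values to the free variables of $\alpha_k$.
2. Append $\alpha_k$ to $\sigma$ if $\bar a$ satisfies it, and append $\sharp$ otherwise.
3. Extend $\sigma$ and $\bar a$ by (16), so that $\sigma$ is a miss.

Both sequences grow at every stage, and $\sigma$ always holds of $\bar a$. In the limit, $\bar a$ becomes a full assignment, and $\sigma$ becomes an enumeration (with pauses) of exactly the observations true under it. This is an environment for $\mathcal{S}$ with infinitely many misses among its initial segments, which is impossible since $\Psi$ solves $\mathbf{P}$.

*Condition (c).* Suppose that $\mathcal{U} \in P' \in \mathbf{P}$ and $\mathcal{U} \models \pi(\sigma, \bar x)[g]$. Continue $g(\bar x)$ to an infinite list $\bar b$ of all the elements of $\mathcal{U}$. By (3), $\sigma$ holds of $\bar b$, so some environment $e$ for $\mathcal{U}$ and $\bar b$ begins with $\sigma$. Every $e[k]$ that extends $\sigma$ holds of a finite extension of $g(\bar x)$, so by (10) it is not a miss. For large $k$, the nonempty class $\Psi(e[k])$ is therefore included in $P$ as well as in $P'$. Hence $P' = P$. ■

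This completes the proof of Theorem (13).

### 5.3. Proof of Corollary (15)

*Proof:* For (a), let $h$ be a full assignment to $\mathcal{S} \in \bigcup\mathbf{P}$. By (3) and (10), the truth of $\pi(\sigma, \bar x)$ in $\mathcal{S}$ depends only on $\sigma$ and the list of values given to $\bar x$. Every finite list of elements has the form $h(\bar x)$. So the displayed sentence is true in $\mathcal{S}$ iff some member of $\boldsymbol{t}(\Psi, P)$ is true under $h$. By Proposition (12), this happens iff $\mathcal{S} \in P$.

For (b), let $\Phi$ be the given scientist, and let $e$ be an environment for $\mathcal{S} \in \bigcup\mathbf{P}$ and $h$. Deleting repetitions from the list $h(v_0), h(v_1), \ldots$ leaves a bijective assignment $h'$. Define the surjection $r : N \to N$ by $h'(v_{r(i)}) = h(v_i)$. Replacing each $v_i$ by $v_{r(i)}$ in $e$ and deleting pauses gives a pause-free environment $e'$ for $\mathcal{S}$ and $h'$.

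The value $r(i)$ can be read from the data once they have settled all identities among $v_0, \ldots, v_i$, as they eventually do. Given $e[k]$, let $\Psi$ translate the longest initial segment for which the needed values of $r$ are known, and apply $\Phi$ to the result. These results are initial segments of $e'$ whose lengths tend to infinity. Since $\Phi$ succeeds on $e'$, the scientist $\Psi$ succeeds on $e$. ■
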